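# On the minimax sample size of dual model-free variable selection with categorical variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual model-free variable selection looks for a few variables in each of two groups that carry all the dependence between the groups. We determine its minimax sample size, up to universal constants, for categorical variables whose joint law is arbitrary apart from sparsity. Suppose that at most $s$ of $p$ variables in one group and $t$ of $q$ in the other are active, and that $s$ and $t$ variables take $S$ and $T$ joint values. We must select at most $s$ and $t$ variables and lose at most $\varepsilon$ in every prediction problem with utility in $[0,1]$. For small fixed $\varepsilon$, and for $p/s$ and $q/t$ above a universal constant, the sample size is of order

$$L+(ST)^{2/3}L^{1/3}+S^{6/7}T^{2/7}L_x^{1/7}+S^{2/7}T^{6/7}L_y^{1/7},$$

where $L_x=s\log(ep/s)$, $L_y=t\log(eq/t)$ and $L=L_x+L_y$. We also determine the dependence on $\varepsilon$, and the rate for a single response. The rate is attained by an exhaustive search that needs no knowledge of $s$, $t$ or $\varepsilon$.

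*Keywords:* Deficiency, Dual marginal coordinate hypotheses, Minimax rate, Swap test

## 1. Introduction

We study variable selection with two random vectors $\mathbf x$ and $\mathbf y$, of dimensions $p$ and $q$, when no model links them. Marginal coordinate tests [9] lead to model-free procedures that select among the components of $\mathbf x$ [15, 22]. Alothman et al. [1] introduced the dual problem, in which both vectors are reduced, and proposed a trace test based on canonical correlations. Their analysis assumes linear conditional means within each group, and they leave the case of diverging $p$ and $q$ for future work. A screening method for two large groups is given in [16]. The basic question is how many observations the task needs when nothing but sparsity is assumed.

For continuous variables some further assumption is unavoidable, because conditional independence is not testable [19]. Existing guarantees rely on smoothness, together with conditions on the design or on the signal [2, 8]. For categorical variables the question makes sense as it stands. Suppose that the active variables form an $S\times T$ table. Estimating that table takes order $ST$ observations, and estimating its mutual information takes order $ST/\log(ST)$ [13, 21]. Comparing candidate sets by their estimated information therefore saves little over estimating the dependence itself.

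The closest selection result is due to Beretta et al. [3]. For a noiseless Boolean function of $s$ binary variables and fixed accuracy, they obtain the sample size $(2^sL)^{1/2}+L$, where $L=\log\binom ps$. Without noise, two observations that agree on a candidate set but have different responses refute that set. With noise they do not. To our knowledge, no polynomial saving over estimation was known for noisy responses under arbitrary designs, even with one response.

We find the minimax sample size for categorical variables up to universal constants, jointly in the dimensions, the sparsities, the numbers of categories and the accuracy. The loss is the largest decrease in expected utility over all bounded prediction problems. The lower bound requires $p/s$ and $q/t$ to exceed a constant and the accuracy parameter to be small. At fixed accuracy, the answer for binary predictors and one binary response is $2^{6s/7}L^{1/7}+L$. For two binary groups with $p=q$ and $s=t$, it is $2^{4s/3}L^{1/3}+L$. Moreover, the dual problem costs only as much as the two one-sided problems in which the other active set is disclosed.

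The upper bound rests on one observation. We swap responses between observations that agree on a candidate set, and then discard the values of the candidate variables. The effects from different strata might be expected to cancel. We show that they cannot when the swapped data are examined through a sufficient set of variables. A three-way testing problem thus becomes a comparison of two $S\times T$ tables.

The paper proceeds as follows. Section 2 recalls earlier tests for discrete variables, and Section 3 defines the loss. Section 4 develops the swap test and the selection algorithm. Section 5 gives the matching lower bound, and Section 6 discusses what remains open. Proofs are collected in the Appendix.

## 2. Review of conditional independence tests for categorical variables

Let $\mathbf x\in\{1,\ldots,k_x\}^p$ and $\mathbf y\in\{1,\ldots,k_y\}^q$, where $k_x,k_y\ge2$. For index sets $\mathcal F$ and $\mathcal G$, the dual marginal coordinate hypothesis of [1] is

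$$\mathcal H_0^{\mathcal F,[\mathcal G]}:\quad \mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}\quad\text{and}\quad\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal G}.\tag{1}$$

For $1\le s\le p$ and $1\le t\le q$, let $\mathcal P(s,t)$ contain every law under which (1) holds for some pair $(\mathcal A,\mathcal B)$ with $|\mathcal A|\le s$ and $|\mathcal B|\le t$. We call such a pair active. It need not be unique. Put

$$S=k_x^s,\qquad T=k_y^t,\qquad L_x=s\log(ep/s),\qquad L_y=t\log(eq/t).$$

The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Canonne et al. [5] test the conditional independence of two binary variables given a variable with $S$ values. At total variation distance $\varepsilon$, they show that the sample size is of order

$$\varepsilon^{-2}S^{1/2}+\min\{\varepsilon^{-8/7}S^{6/7},\ \varepsilon^{-1}S^{7/8}\}.$$

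They also give upper bounds for larger alphabets, and Seyfried et al. [18] treat conditional mutual information. In selection, however, a candidate $\mathbf x_{\mathcal F}$ competes with a rival $\mathbf x_{\mathcal A}$ that may share no variable with it. Testing $\mathbf y_{\mathcal B}\perp\!\!\!\perp\mathbf x_{\mathcal A}\mid\mathbf x_{\mathcal F}$ then involves a table with $S^2T$ cells. The guarantee of [5] for this table exceeds $S$ even when $T=2$. There are also exponentially many candidates, so the dependence on the error probability matters.

We use several ideas from this literature. Permuting within strata is standard; see [14, 17], and see [18] for a reduction to a two-sample problem. The $\ell_1$ part of our statistic is adapted from Diakonikolas et al. [10], and its Fourier analysis from Canonne and Sun [6]. Masking light cells by heavy ones is used for lower bounds in [7, 11], and is combined with moment matching in [5].

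## 3. The principle of approximate dual variable selection

A prediction problem for $\mathbf y$ consists of a finite set of actions $d$ and a utility $u(d,\mathbf y)\in[0,1]$. The best expected utility available from a variable $V$ is

$$U_u(V)=\max_{d(\cdot)}\mathrm E\,u\{d(V),\mathbf y\}.$$

Following Blackwell and Le Cam [4, 20], we measure the cost of keeping only $\mathbf x_{\mathcal F}$ by the deficiency

$$\delta_x(\mathcal F)=\sup_u\{U_u(\mathbf x)-U_u(\mathbf x_{\mathcal F})\}.$$

Let $\delta_x(\mathcal F;\mathcal G)$ be the same supremum over utilities that depend on $\mathbf y$ only through $\mathbf y_{\mathcal G}$. Define $\delta_y$ by exchanging the groups, and set

$$\delta(\mathcal F,\mathcal G)=\max\{\delta_x(\mathcal F),\delta_y(\mathcal G)\}.$$

This loss refers to no model and to no particular prediction task. Write $I$ for mutual information.

**Proposition 1.** *Suppose that the law belongs to $\mathcal P(s,t)$, with active pair $(\mathcal A,\mathcal B)$. For all $\mathcal F$ and $\mathcal G$,*

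*(i) $\delta_x(\mathcal F)=\delta_x(\mathcal F;\mathcal B)$;*

*(ii) $\delta_x(\mathcal F)\le\delta_x(\mathcal F;\mathcal G)+2\delta_y(\mathcal G)$;*

*(iii) $2\delta_x(\mathcal F)^2\le I(\mathbf x;\mathbf y\mid\mathbf x_{\mathcal F})\le\delta_x(\mathcal F)\log(T/\gamma)+2\gamma$ for every $\gamma\in(0,1/2]$.*

Part (iii) shows that $\delta(\mathcal F,\mathcal G)=0$ exactly when (1) holds. Part (ii) allows an approximately sufficient set on one side to guide the selection on the other.

The minimax sample size $n^*$ is the smallest $n\ge1$ for which some procedure, given $n$ independent observations, returns sets satisfying

$$|\hat{\mathcal A}|\le s,\qquad|\hat{\mathcal B}|\le t,\qquad\delta(\hat{\mathcal A},\hat{\mathcal B})\le\varepsilon$$

with probability at least $2/3$ under every law in $\mathcal P(s,t)$. We express it through

$$\rho_\varepsilon(S,T,L)=\frac{L+\sqrt{STL}}{\varepsilon^2}+\frac{(ST)^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\min\left\{\frac{S^{6/7}T^{2/7}L^{1/7}}{\varepsilon^{8/7}},\ \frac{S^{7/8}T^{1/4}L^{1/8}}{\varepsilon}\right\}.\tag{2}$$

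Call the three summands $\rho_1$, $\rho_2$ and $\rho_3$. For $\varepsilon\le1$, direct comparison gives

$$\rho_2\le\rho_1\ \text{ if }L\ge ST\varepsilon^4,\qquad\qquad\rho_3\le\rho_2\ \text{ if }S\le T^2L.\tag{3}$$

## 4. Swap tests and dual model-free variable selection

Throughout Sections 4.1–4.3, $Z$, $V$ and $W$ take finitely many values. They represent a candidate, a rival and a response. Section 4.1 defines the swap, Section 4.2 introduces a statistic, and Section 4.3 combines them into a test. The selection algorithm follows in Section 4.4.

### 4.1. Swapping within a stratum

Take two independent observations $(V_1,W_1)$ and $(V_2,W_2)$ from the stratum $Z=z$, and toss a fair coin. On heads, record the indicator vector of the cell $(V_1,W_1)$. On tails, record minus the indicator vector of the cell $(V_1,W_2)$. We call this the swap vector. Its coordinates are indexed by $(v,w)$ only. Denote its mean by $\boldsymbol\Delta_z$.

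For a utility $u(d,W)$, let

$$\gamma_z=\max_{d(\cdot)}\mathrm E[u\{d(V),W\}\mid Z=z]-\max_d\mathrm E\{u(d,W)\mid Z=z\}\in[0,1].$$

**Proposition 2.**

*(i) If $W\perp\!\!\!\perp V\mid Z$, every swap vector has a symmetric distribution.*

*(ii) If $W\perp\!\!\!\perp Z\mid V$, then $\sum_z\Pr(Z=z)\gamma_z=U_u(V)-U_u(Z)$. Moreover, for all weights $w_z\ge0$,*

$$\Big\|\sum_zw_z\boldsymbol\Delta_z\Big\|_1\ge\sum_zw_z\gamma_z.$$

The freedom in the weights is essential. Rare strata seldom contain two observations, so the sample distorts the stratum probabilities in an unknown way. Part (ii) holds under every such distortion.

### 4.2. A statistic for signed counts

Let $\mathbf e_1,\ldots,\mathbf e_K$ be independent random vectors in $\mathbb R^N$, each equal to zero or to plus or minus a standard bas000is vector. They need not have the same distribution. Let $(\mathbf e_i')$ be an independent copy of the sequence, and define

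$$Q=\Big\|\sum_i(\mathbf e_i+\mathbf e_i')\Big\|_1-\Big\|\sum_i(\mathbf e_i-\mathbf e_i')\Big\|_1+\sum_i\mathbf e_i^\top\mathbf e_i'.\tag{4}$$

The last sum corrects for the fact that the cell counts are not Poisson. Put $\tau(m,\Lambda)=6\sqrt{m\Lambda}+4\Lambda$.

**Proposition 3.** *Let $m\ge\sum_i\Pr(\mathbf e_i\ne\mathbf 0)$, $0\le\Gamma\le\|\sum_i\mathrm E\mathbf e_i\|_1$ and $\Lambda>0$.*

*(i) Each of $Q-\mathrm EQ$ and $\mathrm EQ-Q$ exceeds $\tau(m,\Lambda)$ with probability at most $e^{-\Lambda}$.*

*(ii) If every $\mathbf e_i$ has a symmetric distribution, then $\mathrm EQ=0$.*

*(iii) In general, $\mathrm EQ\ge\frac1{64}\min\{\Gamma,\ \Gamma^2/(N+\sqrt{Nm})\}$.*

### 4.3. The swap test

Take two independent batches of observations, each of Poisson size with mean $\bar n$. Let $N_z$ and $N_z'$ be their counts in stratum $z$. Within each batch and stratum, form disjoint consecutive pairs and their swap vectors. The first batch supplies the $\mathbf e_i$ and the second supplies the $\mathbf e_i'$. We compute (4) in two ways.

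For $Q_1$, use one vector per stratum. It is the first swap vector, or zero if the stratum has no pair. Let $m_1$ be the smaller of $\bar n$ and the number of possible values of $Z$.

For $Q_2$, use the first $M_z=\lfloor\min(N_z,N_z')/2\rfloor$ swap vectors of each stratum. Let $m_2=\sum_zM_z$.

The swap test with parameter $\Lambda\ge1$ rejects if $Q_1>\tau(m_1,\Lambda)$ or $Q_2>\tau(m_2,\Lambda)$.

**Proposition 4.**

*(i) If $W\perp\!\!\!\perp V\mid Z$, the test rejects with probability at most $2e^{-\Lambda}$.*

*(ii) Suppose that $Z$ and $V$ have at most $S$ possible values, $W$ has at most $T$, and $W\perp\!\!\!\perp Z\mid V$. Suppose also that $U_u(V)-U_u(Z)\ge\varepsilon>0$ for some utility $u(d,W)$. If $\bar n\ge C\rho_\varepsilon(S,T,\Lambda)$, the test rejects with probability at least $1-3e^{-\Lambda}$.*

### 4.4. Algorithm for dual selection

Give each index set a weight

$$\ell(\mathcal F)=\log\binom p{|\mathcal F|}+|\mathcal F|+1,$$

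and define $\ell(\mathcal G)$ in the same way with $q$. For $\alpha\in(0,1)$, write $\ell_\alpha=\log(15/\alpha)$.

1. **Initial step.** Draw four independent Poisson numbers with mean $n/8$, and take disjoint batches of these sizes. If their sum exceeds $n$, return two empty sets.

2. **First round,** using batches 1 and 2.
   - 2.1 Call $\mathcal F$ admissible if, for all $\mathcal F'$ and $\mathcal G'$, the swap test does not reject with $(Z,V,W)=(\mathbf x_{\mathcal F},\mathbf x_{\mathcal F'},\mathbf y_{\mathcal G'})$ and $\Lambda=\ell(\mathcal F)+\ell(\mathcal F')+\ell(\mathcal G')+\ell_\alpha$. Define admissible sets $\mathcal G$ by exchanging the groups.
   - 2.2 Let $\tilde{\mathcal A}$ and $\tilde{\mathcal B}$ be admissible sets of smallest size.

3. **Second round,** using batches 3 and 4.
   - 3.1 Let $\hat{\mathcal A}$ be a smallest admissible $\mathcal F$ such that, for all $\mathcal F'$, the swap test does not reject with $(Z,V,W)=(\mathbf x_{\mathcal F},\mathbf x_{\mathcal F'},\mathbf y_{\tilde{\mathcal B}})$ and $\Lambda=\ell(\mathcal F)+\ell(\mathcal F')+\ell_\alpha$.
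   - 3.2 Define $\hat{\mathcal B}$ by exchanging the groups.

Ties are broken in a fixed order. If no set qualifies, the empty set is used. The second round keeps $\log q$ out of the term with exponent $6/7$ in $S$, and likewise for the other group.

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1)$, and suppose that the law belongs to $\mathcal P(s,t)$ with active pair $(\mathcal A,\mathcal B)$. If*

$$n\ge C\{\rho_\varepsilon(S,T,L_x+\ell_\alpha)+\rho_\varepsilon(T,S,L_y+\ell_\alpha)\},$$

*then, with probability at least $1-\alpha$,*

$$|\hat{\mathcal A}|\le|\mathcal A|,\qquad|\hat{\mathcal B}|\le|\mathcal B|,\qquad\delta(\hat{\mathcal A},\hat{\mathcal B})\le\varepsilon.$$

The algorithm does not use $s$, $t$ or $\varepsilon$. Exact recovery follows under a margin condition. Suppose that $\delta_x(\mathcal F)>\varepsilon$ for every $\mathcal F\ne\mathcal A$ with $|\mathcal F|\le|\mathcal A|$, and likewise for $\mathcal B$. Then the event in Theorem 1 implies $(\hat{\mathcal A},\hat{\mathcal B})=(\mathcal A,\mathcal B)$.

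## 5. Minimax results

### 5.1. The matching lower bound

The next result applies even when the active variables in $\mathbf y$ are known.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $p\ge C_0s$ and $0<\varepsilon\le1/3000$. Suppose that a procedure based on $n\ge1$ observations returns $|\hat{\mathcal A}|\le s$ and $\delta_x(\hat{\mathcal A})\le\varepsilon$ with probability at least $2/3$, under every law in $\mathcal P(s,t)$ for which $\mathcal B=\{1,\ldots,t\}$ is active. Then $n\ge c\rho_\varepsilon(S,T,L_x)$.*

Combining the two bounds gives our main result.

**Theorem 3.** *Let $p\ge C_0s$ and $0<\varepsilon\le1/3000$.*

*(i) If also $q\ge C_0t$, then*

$$n^*\asymp\rho_\varepsilon(S,T,L_x)+\rho_\varepsilon(T,S,L_y).$$

*(ii) If $\mathbf y$ is a single response with $T$ categories and only $\mathbf x$ is to be reduced, the minimax sample size is of order $\rho_\varepsilon(S,T,L_x)$.*

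### 5.2. Consequences

Keep the assumptions of Theorem 3, fix $\varepsilon$, and write $L=L_x+L_y$. Then (2) simplifies, with constants depending on $\varepsilon$, to

$$n^*\asymp L+(ST)^{2/3}L^{1/3}+S^{6/7}T^{2/7}L_x^{1/7}+S^{2/7}T^{6/7}L_y^{1/7}.$$

Hence $n^*=o(ST)$ whenever $L=o(ST)$. Selection can succeed while almost every cell of the active table is empty. Table 1 gives three examples.

**Table 1.** Orders of the sample size for binary variables at fixed small $\varepsilon$. The last two rows have $p=q$.

| Setting | Estimating the active table | Selecting the variables |
|---|---|---|
| One binary response | $2^s$ | $2^{6s/7}L_x^{1/7}+L_x$ |
| Two groups, $t=s/2$ | $2^{3s/2}$ | $2^sL^{1/3}+L$ |
| Two groups, $t=s$ | $2^{2s}$ | $2^{4s/3}L^{1/3}+L$ |

The theorem also measures the value of dual sparsity. If $\mathbf y$ is treated as one unrestricted response, then $T=k_y^q$, and part (ii) requires a sample size exponential in $q$. With $t$ active responses, $q$ enters only through $t\log(eq/t)$.

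These exponents are not peculiar to our loss. The information loss $I(\mathbf x;\mathbf y)-I(\mathbf x_{\mathcal F};\mathbf y_{\mathcal G})$ lies between the maximum and the sum of $I(\mathbf x;\mathbf y\mid\mathbf x_{\mathcal F})$ and $I(\mathbf x;\mathbf y\mid\mathbf y_{\mathcal G})$. By Proposition 1(iii), making it smaller than a fixed small constant takes the same sample size, up to a factor of order $\log^2(ST)$.

## 6. Concluding remarks

We have determined the minimax sample size of model-free selection with one or two groups of categorical variables, under the deficiency loss and the conditions of Theorem 3. No linearity condition, independence of the predictors or lower bound on cell probabilities is needed.

The result is statistical. Our algorithm searches over subsets, and we make no claim about efficient computation. The lower bound concerns approximate sufficiency, so for exact recovery under a margin we have proved only the upper bound. The corresponding rates for continuous variables, with a smooth dependence and an arbitrary design, are a natural next question.

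## Appendix

**Proof of Proposition 1.** For part (i), replace $u$ by $\mathrm E\{u(d,\mathbf y)\mid\mathbf y_{\mathcal B}\}$. Because $\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal B}$, this preserves the expected utility of every rule based on $\mathbf x$.

For part (ii), generate $\mathbf y'$ from $\mathbf y_{\mathcal G}$ through a Markov kernel $\kappa$. The finite minimax theorem gives

$$\min_\kappa\max_{0\le\phi\le1}\mathrm E\{\phi(\mathbf x,\mathbf y)-\phi(\mathbf x,\mathbf y')\}=\max_{0\le\phi\le1}\Big\{\mathrm E\phi(\mathbf x,\mathbf y)-\max_\kappa\mathrm E\phi(\mathbf x,\mathbf y')\Big\}.$$

View $\phi$ as a utility for predicting $\mathbf x$, whose actions are the values of $\mathbf y$. The right side is then at most $\delta_y(\mathcal G)$. Thus some $\kappa$ brings $(\mathbf x,\mathbf y')$ within total variation distance $\delta_y(\mathcal G)$ of $(\mathbf x,\mathbf y)$. Replacing $u$ by $\mathrm E\{u(d,\mathbf y')\mid\mathbf y_{\mathcal G}\}$ changes each of $U_u(\mathbf x)$ and $U_u(\mathbf x_{\mathcal F})$ by at most that amount.

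For part (iii), let $P$ be the joint law. Under $P(\mathbf x)P(\mathbf y\mid\mathbf x_{\mathcal F})$, no rule based on $\mathbf x$ has expected utility above $U_u(\mathbf x_{\mathcal F})$. So $\delta_x(\mathcal F)$ is at most the total variation distance between this law and $P$. Pinsker's inequality gives the first bound.

For the second bound, let $W=\mathbf y_{\mathcal B}$. Take as actions the probability vectors $d$ with all entries at least $\gamma/T$, and set

$$u(d,W)=1+\frac{\log d(W)}{\log(T/\gamma)}.$$

The optimal rules use only finitely many actions. Given $V$, the smallest value of $\mathrm E\{-\log d(W)\}$ lies between the conditional entropy $H(W\mid V)$ and $H(W\mid V)+2\gamma$. The upper bound follows by mixing the conditional law with the uniform law, with weight $\gamma$ on the latter. Since $I(\mathbf x;\mathbf y\mid\mathbf x_{\mathcal F})=H(W\mid\mathbf x_{\mathcal F})-H(W\mid\mathbf x)$, the result follows. □

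**Proof of Proposition 2.** In part (i), $(V_1,W_1)$ and $(V_1,W_2)$ have the same law in each stratum.

For part (ii), let $d^*(v)$ maximize $\mathrm E\{u(d,W)\mid V=v\}$, and put $\phi(v,w)=u\{d^*(v),w\}$. Since $W\perp\!\!\!\perp Z\mid V$, the same rule $d^*$ is optimal in every stratum. This gives the identity. It also gives

$$2\phi^\top\boldsymbol\Delta_z=\mathrm E\phi(V_1,W_1)-\mathrm E\phi(V_1,W_2)\ge\gamma_z,$$

because the action $d^*(V_1)$ is independent of $W_2$ within the stratum. The coordinates of $\boldsymbol\Delta_z$ sum to zero, so $(2\phi-\mathbf 1)^\top\boldsymbol\Delta_z\ge\gamma_z$. Multiply by $w_z$, sum over $z$, and use $\|2\phi-\mathbf 1\|_\infty\le1$. □

The proof of Proposition 3 uses the following lemma.

**Lemma 1.** *Let $Y$ be a finite sum of independent variables $\xi_i\in\{-1,0,1\}$, and let $Y'$ be an independent copy. Put $a=\mathrm EY$, $v=\sum_i\mathrm E\xi_i^2$ and $b=\sum_i(\mathrm E\xi_i)^2$. Then*

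$$\mathrm E|Y+Y'|-\mathrm E|Y-Y'|+b\ge\frac1{16}\min\Big\{|a|,\frac{a^2}{\sqrt{1+v}}\Big\}.$$

**Proof of Lemma 1.** Let $\varphi$ be the characteristic function of $Y$. The identity $|y|=(2/\pi)\int_0^\infty(1-\cos\omega y)\omega^{-2}d\omega$ gives

$$\mathrm E|Y+Y'|-\mathrm E|Y-Y'|=\frac4\pi\int_0^\infty\frac{\{\operatorname{Im}\varphi(\omega)\}^2}{\omega^2}\,d\omega\ge0.\tag{A.1}$$

The claim is therefore immediate if $a=0$ or $b>a^2/4$. Otherwise, consider

$$0<\omega\le\omega_0=\tfrac12\min\{(1+v)^{-1/2},|a|^{-1}\}.$$

Write $a_i=\mathrm E\xi_i$ and $v_i=\mathrm E\xi_i^2$, so that $|a_i|\le v_i\le1$. The characteristic function of $\xi_i$ has imaginary part $a_i\sin\omega$ and real part

$$r_i=1-v_i(1-\cos\omega)\ge1-v_i\omega^2/2\ge7/8.$$

Hence $|\varphi(\omega)|\ge1-v\omega^2/2\ge7/8$. Using $|\arctan y-y|\le|y|^3/3$, we also obtain

$$|\arctan(a_i\sin\omega/r_i)-a_i\sin\omega|\le2|a_i|v_i\omega^3.$$

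Sum over $i$ and apply the Cauchy–Schwarz inequality. An argument of $\varphi(\omega)$ then differs from $a\sin\omega$ by at most

$$2\omega^3\sqrt{bv}\le\omega\sqrt b/2\le|a|\omega/4.$$

Its absolute value lies between $0.7|a|\omega$ and $5/8$. Consequently $|\operatorname{Im}\varphi(\omega)|\ge|a|\omega/3$, and (A.1) is at least $a^2\omega_0/8$. This is the stated bound. □

**Proof of Proposition 3.** Replacing any one of the $2K$ vectors by zero changes $Q$ by at most 3. Reveal the vectors one at a time. The resulting martingale has increments bounded by 6, and the sum of its conditional variances is at most $18m$. Freedman's inequality [12] bounds each tail at $y$ by $\exp\{-y^2/(36m+4y)\}$. Taking $y=\tau(m,\Lambda)$ proves (i).

Changing the signs of all the $\mathbf e_i'$ changes the sign of $Q$. This proves (ii).

For (iii), apply Lemma 1 to each coordinate $j$, with parameters $a_j$, $v_j$ and $b_j$. The last sum in (4) has mean $\sum_jb_j$, so

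$$\mathrm EQ\ge\frac1{16}\sum_j\min\Big\{|a_j|,\frac{a_j^2}{\sqrt{1+v_j}}\Big\}.$$

If the coordinates with $|a_j|\ge\sqrt{1+v_j}$ contribute at least $\Gamma/2$ to $\sum_j|a_j|$, this is at least $\Gamma/32$. Otherwise the remaining coordinates contribute at least $\Gamma/2$. Apply the Cauchy–Schwarz inequality to them, and use $\sum_j\sqrt{1+v_j}\le N+\sqrt{Nm}$. □

**Proof of Proposition 4.** Poisson sampling makes the strata independent. Proposition 3 therefore applies to $Q_1$ with $m=m_1$. Conditionally on all the stratum counts, it applies to $Q_2$ with $m=m_2$. Part (i) now follows from Proposition 2(i).

For part (ii), take $N=ST$ and $\lambda_z=\bar n\Pr(Z=z)$. Proposition 2(ii) gives $\sum_z\lambda_z\gamma_z\ge\bar n\varepsilon$. At least one of the following cases occurs.

*Case 1: the strata with $\lambda_z\le9$ contribute at least $\bar n\varepsilon/2$.* In these strata, $\Pr(N_z\ge2)\ge c\lambda_z^2$. Since $\gamma_z\le1$,

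$$\sum_z\Pr(N_z\ge2)\gamma_z\ge c\sum_{\lambda_z\le9}(\lambda_z\gamma_z)^2\ge c\,\bar n^2\varepsilon^2/S.$$

By Proposition 2(ii), the last expression is an admissible value of $\Gamma$ for $Q_1$.

In this case $\bar n\varepsilon\le18S$, so $\Gamma\le CN$. We also have $m_1\le S\le N$. Proposition 3(iii) therefore yields

$$\mathrm EQ_1\ge c\,\bar n^4\varepsilon^4/(S^3T).$$

The assumption $\bar n\ge C\Lambda/\varepsilon^2$ gives $\Lambda\le\min(\bar n,S)$. Thus $\tau(m_1,\Lambda)\le10\{\min(\bar n,S)\Lambda\}^{1/2}$. It follows that $\mathrm EQ_1>2\tau(m_1,\Lambda)$ whenever

$$\max(\bar n^7,\bar n^8/S)\ge CS^6T^2\Lambda/\varepsilon^8.$$

This holds when $\bar n\ge C\rho_3$. By Proposition 3(i), the test then fails to reject with probability at most $e^{-\Lambda}$.

*Case 2: the strata with $\lambda_z>9$ contribute at least $\bar n\varepsilon/2$.* In these strata,

$$\mathrm Ee^{-M_z}\le2e^{1/2}\mathrm Ee^{-N_z/2}=2e^{1/2}\exp\{-(1-e^{-1/2})\lambda_z\}\le e^{-\lambda_z/4}.$$

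Jensen's inequality gives $\mathrm Ee^{-\gamma_zM_z}\le e^{-\gamma_z\lambda_z/4}$. By independence and Markov's inequality,

$$\Pr\Big(\sum_zM_z\gamma_z<\bar n\varepsilon/16\Big)\le e^{-\bar n\varepsilon/16}.$$

Also $\Pr(m_2>\bar n)\le\Pr(\sum_zN_z>2\bar n)\le e^{-\bar n/3}$. Both probabilities are at most $e^{-\Lambda}$.

Condition on counts outside these two events. We may take $\Gamma=\bar n\varepsilon/16$ for $Q_2$, and $\tau(m_2,\Lambda)\le10\sqrt{\bar n\Lambda}$. The conditional mean of $Q_2$ exceeds twice its threshold provided that

$$\bar n\varepsilon\ge C\sqrt{\bar n\Lambda}\qquad\text{and}\qquad\bar n^2\varepsilon^2\ge C(N+\sqrt{N\bar n})\sqrt{\bar n\Lambda}.$$

Both follow from $\bar n\ge C(\rho_1+\rho_2)$. Proposition 3(i) completes the proof. □

**Proof of Theorem 1.** We analyze the batches as if the supply of observations were unlimited. Their total size exceeds $n$ with probability at most $e^{-n/6}\le\alpha/15$. Note that $\sum_{\mathcal F}e^{-\ell(\mathcal F)}<1$, and that $\ell(\mathcal F)\le3L_x$ when $|\mathcal F|\le s$. The same bounds hold for the other group.

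Every test whose candidate is $\mathcal A$ or $\mathcal B$ satisfies Proposition 4(i). In the second round this holds conditionally on the first. A union bound shows that none of these tests rejects, except with probability $8\alpha/15$. On this event,

$$|\tilde{\mathcal A}|,|\hat{\mathcal A}|\le|\mathcal A|,\qquad|\tilde{\mathcal B}|,|\hat{\mathcal B}|\le|\mathcal B|.$$

By symmetry, assume $T\le S$. Consider any $\mathcal G$ with $|\mathcal G|\le t$ and $\delta_y(\mathcal G)>\varepsilon/3$. By Proposition 1(i), the triple $(Z,V,W)=(\mathbf y_{\mathcal G},\mathbf y_{\mathcal B},\mathbf x_{\mathcal A})$ meets the distributional assumptions of Proposition 4(ii) with accuracy $\varepsilon/3$. Its first-round parameter satisfies $\Lambda\le6(L_x+L_y+\ell_\alpha)$.

Because $T\le S^2\Lambda$, (3) shows that the third term of $\rho_{\varepsilon/3}(T,S,\Lambda)$ is at most the second. The first two terms are symmetric in $S$ and $T$ and subadditive in $\Lambda$. The assumed sample size is therefore sufficient. Except with probability $3\alpha/15$, no such $\mathcal G$ is admissible. Hence

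$$\delta_y(\tilde{\mathcal B})\le\varepsilon/3,\qquad\delta_y(\hat{\mathcal B})\le\varepsilon/3.$$

Now condition on a first round with $|\tilde{\mathcal B}|\le t$. If $|\mathcal F|\le s$ and $\delta_x(\mathcal F;\tilde{\mathcal B})>\varepsilon/3$, Proposition 4(ii) applies to $(\mathbf x_{\mathcal F},\mathbf x_{\mathcal A},\mathbf y_{\tilde{\mathcal B}})$ with $\Lambda\le6L_x+\ell_\alpha$. Except with probability $3\alpha/15$, all such sets are rejected. Proposition 1(ii) then gives

$$\delta_x(\hat{\mathcal A})\le\delta_x(\hat{\mathcal A};\tilde{\mathcal B})+2\delta_y(\tilde{\mathcal B})\le\varepsilon.$$

The exceptional probabilities sum to $\alpha$. □

**Proof of Theorem 2.** Write $L=L_x$ and $n_0=20n$. We take $C_0$ large, and note that $L\ge s\log C_0$.

*Step 1: a design that hides every active variable.* An edge in direction $g$ is a pair of points of $\{1,\ldots,k_x\}^s$ that differ only in coordinate $g$. Each direction has a family of at least $S/3$ disjoint edges.

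If $S\ge6s$, choose $\lfloor S/(6s)\rfloor$ edges from each family in turn, keeping all chosen edges disjoint. This is possible because each point already used blocks at most one edge of the current family. Put $s'=s$. If $S<6s$, then $s\le4$ and $S<24$. In that case put $s'=1$ and use a single edge of $\{1,\ldots,k_x\}$.

In both cases we have $S'$ disjoint edges, divided equally among $s'$ directions, where

$$s/4\le s'\le s,\qquad S/24\le S'\le S.$$

We call these edges strata, and write $g(z)$ for the direction of stratum $z$.

Form $s'$ disjoint blocks of $M=\lfloor p/s\rfloor$ predictors, and make the remaining predictors constant. A value of $\mathbf x$ is specified by a stratum $z$ and a sign $\beta_j$ for each predictor in block $g(z)$. That predictor equals coordinate $g(z)$ of the endpoint of $z$ selected by $\beta_j$. Every predictor in another block $g$ equals the common $g$th coordinate of the two endpoints.

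Choose one index $J_g$ uniformly and independently from each block, and put $\mathcal A=\{J_1,\ldots,J_{s'}\}$. In stratum $z$, call $\beta=\beta_{J_{g(z)}}$ the active sign, and call the other signs decoys. The vector $\mathbf x_{\mathcal A}$ is an endpoint of $z$. Since the edges are disjoint, it determines $(z,\beta)$.

Let $T'=\lfloor T/2\rfloor$. Use $\mathbf y_{\mathcal B}$ to encode $W=(h,\sigma)\in\{1,\ldots,T'\}\times\{-1,1\}$, and make the other responses constant. In every construction below, the decoys are independent of $(\beta,W)$ given $z$. The resulting laws therefore belong to $\mathcal P(s,t)$.

We use the actions $d\in\{-1,1\}^{T'}$ and the utility $\mathbf 1(\sigma=d_h)$. Let $\gamma_z\ge0$ be the gain in expected utility from observing $\beta$ in stratum $z$. Revealing $z$ in addition to $\mathbf x_{\mathcal F}$ can only help, so

$$\delta_x(\mathcal F)\ge\sum_{z:\,J_{g(z)}\notin\mathcal F}\Pr(z)\gamma_z.\tag{A.2}$$

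*Step 2: reduction to a divergence bound.* Given $J=(J_g)$, each construction draws a finite measure $\nu$ with total mass $|\nu|\ge n_0$. We observe a Poisson process with intensity $\nu$. Let $\mathbb P_J$ be its law after averaging over $\nu$. We will ensure that, with probability at least $0.9$, the law $\nu/|\nu|$ satisfies

$$\delta_x(\mathcal F)>\varepsilon\quad\text{whenever}\quad|\mathcal F\cap\mathcal A|<s'/8.\tag{A.3}$$

The process has at least $n$ points with conditional probability at least $0.99$. Apply the given procedure to $n$ of them, chosen at random. Return the empty set if there are too few points or if the output has more than $s$ elements. Then $|\hat{\mathcal A}\cap\mathcal A|\ge s'/8$ with probability greater than $1/2$.

For a fixed $\mathcal F$ with $|\mathcal F|\le s$, the variable $|\mathcal F\cap\mathcal A|$ is a sum of independent indicators with mean at most $s/M$. Chernoff's bound gives

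$$\Pr(|\mathcal F\cap\mathcal A|\ge s'/8)\le(32e/M)^{s'/8}\le e^{-L/64}.$$

The same bound holds for $\hat{\mathcal A}$ if the data have a law $\mathbb Q$ that does not depend on $J$. Applying the data processing inequality to this event, we obtain

$$\max_J\mathrm{KL}(\mathbb P_J\|\mathbb Q)\ge L/128-\log2\ge L/256.\tag{A.4}$$

In each construction, the observed decoys are independent of the remaining data given the stratum counts. They have the same conditional law under $\mathbb P_J$ and $\mathbb Q$, so they contribute nothing to the divergence.

Two of the constructions use independent units of the following kind. With probability $\mu$, a unit is heavy and has intensity 1. Otherwise it is light and has intensity $\lambda\le1$. Given $r$ points, let $f_r$ and $f_r^0$ be their averaged joint densities in a light unit under $\mathbb P_J$ and $\mathbb Q$. Let $g_r$ be their common density in a heavy unit. All densities and integrals refer to the uniform distribution. Bound the divergence by the chi-square divergence, and retain only the heavy component in the denominator. The contribution of one unit is then at most

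$$\frac e\mu\sum_{r\ge0}\frac{\lambda^{2r}}{r!}\int\frac{(f_r-f_r^0)^2}{g_r}.\tag{A.5}$$

*Step 3: the terms $\rho_1$ and $\rho_2$.* The units are the $N'=S'T'$ cells $(z,h)$. Put $\lambda=n_0/N'$ and $\theta=120\varepsilon$. All decoys are independent fair signs. In a heavy cell, $(\sigma,\beta)$ is uniform. In a light cell it has density

$$1+\theta\xi_{z,h}\sigma\beta,$$

where the $\xi_{z,h}$ are independent fair signs drawn as part of $\nu$. The law $\mathbb Q$ is obtained by setting $\theta=0$. Each light cell contributes $\theta\lambda/(2|\nu|)$ to $\Pr(z)\gamma_z$.

First make every cell light, with no restriction on $\lambda$. Then $|\nu|=n_0$, and (A.2) implies (A.3). The likelihood ratio for one cell has second moment $\cosh(\lambda\theta^2)$. Therefore

$$\mathrm{KL}(\mathbb P_J\|\mathbb Q)\le N'\log\cosh(\lambda\theta^2)\le\min\{n_0\theta^2,\ n_0^2\theta^4/N'\}.$$

Together with (A.4), this gives $n\ge c\rho_1$.

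To prove $n\ge c\rho_2$, we may assume $L\le ST\varepsilon^4$ by (3). Then $\rho_2\le ST$, so we may also assume $\lambda\le1/40$. Take $\mu=\lambda$. With probability at least $0.95$, there are at most $20n_0\le N'/2$ heavy cells. On this event $n_0\le|\nu|\le21n_0$. If $|\mathcal F\cap\mathcal A|<s'/8$, the strata in (A.2) contain at least $3N'/8$ light cells. The loss is then at least $\theta/112>\varepsilon$, which proves (A.3).

Here $g_r=f_r^0=1$, and

$$\int(f_r-1)^2=\sum_{j\ge1}\binom r{2j}\theta^{4j}\le2^r\theta^4\,\mathbf 1(r\ge2).$$

By (A.5), the total divergence is at most

$$CN'\lambda^3\theta^4\le Cn^3\varepsilon^4/(ST)^2.$$

Now (A.4) gives $n\ge c\rho_2$.

*Step 4: the term $\rho_3$.* By (3), we may assume $S\ge T^2L$. Then $S\ge6s$, and $S'$ exceeds any given constant when $C_0$ is large. The units are now the strata. Put

$$\lambda=3000\,n_0\varepsilon/S',\qquad\mu=\min(n_0/S',1/4).$$

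If $\lambda>1$, then $n\ge cS/\varepsilon\ge c\rho_3$ and we are done. So assume $\lambda\le1$.

The chosen edges cover at most $S/3$ points. Select an uncovered point, and add an atom of intensity $n_0$ at which each block takes the corresponding coordinate of that point and $W$ is constant. This atom ensures $|\nu|\ge n_0$ and contributes no divergence.

In each stratum, each decoy independently receives a mean $a$. This mean equals $0$, $1/2$ or $-1/2$ with probabilities $1/2$, $1/4$ and $1/4$. Given these means, the decoys are independent.

In a heavy stratum, generate $\beta$ as a decoy. Independently choose $h^*$ uniformly, and let $W$ have density

$$\tfrac12+\tfrac12T'\,\mathbf 1(h=h^*).$$

In a light stratum, draw a fair $\eta\in\{0,1\}$ and fair signs $\zeta,\xi_1,\ldots,\xi_{T'}$, all independently. Write $\chi=\xi_h\sigma$, and let $(h,\sigma,\beta)$ have density

$$1+\frac{\eta\chi}2+\beta\zeta\Big(\frac\eta2+\frac\chi8\Big).\tag{A.6}$$

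This density is positive and integrates to one. Under $\mathbb Q$, keep the law of $W$ and generate $\beta$ as a decoy. The light density becomes

$$(1+\eta\chi/2)(1+a\beta),\tag{A.7}$$

with $a$ independent of the other parameters. All signs are now generated alike, so $\mathbb Q$ does not depend on $J$.

We first verify (A.3). In a light stratum with $\eta=0$, the response is uniform, and (A.6) gives $\gamma_z=1/16$. Each stratum is of this kind with probability at least $3/8$. Hence, with probability at least $0.95$, there are at least $S'/4$ such strata. With probability at least $0.95$, there are also at most $20n_0$ heavy strata, and then $|\nu|\le22n_0$. On both events, if $|\mathcal F\cap\mathcal A|<s'/8$, (A.2) is at least

$$\frac{S'}8\cdot\frac{\lambda}{22n_0}\cdot\frac1{16}>\varepsilon.$$

Next we show that $f_r=f_r^0$ for $r\le3$. By marginalization, it suffices to take $r=3$. Expand the two densities in the active signs $\beta_1,\beta_2,\beta_3$ of the three observations. The constant coefficients agree, and the odd coefficients vanish by symmetry. Put $K_{ij}=\mathbf 1(h_i=h_j)\sigma_i\sigma_j$. Under (A.6), the coefficient of $\beta_1\beta_2$ is

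$$\mathrm E\Big\{\Big(\frac\eta2+\frac{\chi_1}8\Big)\Big(\frac\eta2+\frac{\chi_2}8\Big)\Big(1+\frac{\eta\chi_3}2\Big)\Big\}=\frac18+\frac{K_{12}+K_{13}+K_{23}}{64}.$$

Under (A.7), it is

$$\mathrm E(a^2)\,\mathrm E\prod_{i=1}^3(1+\eta\chi_i/2)=\frac18\Big(1+\frac{K_{12}+K_{13}+K_{23}}8\Big).$$

These agree, and the other two pairs are treated in the same way.

For every $r$, we also have $f_r=f_r^0$ whenever $h_1,\ldots,h_r$ are distinct. Indeed, averaging over the $\xi_{h_i}$ then removes every $\chi_i$, and $\zeta\eta/2$ has the law of $a$.

It remains to consider configurations in which two of the $h_i$ coincide. Their uniform probability is at most $r^2/(2T')$. On them, restricting the average to $a=0$ and to $h^*$ equal to a repeated value shows that

$$g_r\ge\frac12\cdot\frac1{T'}\Big(\frac{T'}2\Big)^2\,2^{-(r-2)}=T'\,2^{-r-1}.$$

Both $f_r$ and $f_r^0$ are at most $(9/4)^r$. It follows that

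$$\int\frac{(f_r-f_r^0)^2}{g_r}\le\frac{41^r}{(T')^2}\,\mathbf 1(r\ge4).$$

Substituting in (A.5) gives

$$\mathrm{KL}(\mathbb P_J\|\mathbb Q)\le\frac{CS'\lambda^8}{\mu(T')^2}\le\frac{C\varepsilon^8\max(n^7,n^8/S)}{S^6T^2}.$$

By (A.4), $n\ge c\rho_3$. The three lower bounds together prove the theorem. □

**Proof of Theorem 3.** For part (i), apply Theorem 1 with $\alpha=1/3$, and apply Theorem 2 to each group.

For part (ii), the lower bound is Theorem 2 with $q=t=1$. For the upper bound, run Steps 1 and 3.1 of the algorithm with every set admissible and with $W=\mathbf y$. Proposition 4 and the union bounds in the proof of Theorem 1 give the result. □

## References

[1] A. Alothman, Y. Dong, A. Artemiou, On dual model-free variable selection with two groups of variables, J. Multivariate Anal. 167 (2018) 366–377.

[2] M. Azadkia, S. Chatterjee, A simple measure of conditional dependence, Ann. Statist. 49 (2021) 3070–3102.

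[3] L. Beretta, N. Harms, C. Koch, Feature selection and junta testing are statistically equivalent, in: Proc. ACM–SIAM Symposium on Discrete Algorithms, 2026.

[4] D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953) 265–272.

[5] C.L. Canonne, I. Diakonikolas, D.M. Kane, A. Stewart, Testing conditional independence of discrete distributions, in: Proc. ACM Symposium on Theory of Computing, 2018, pp. 735–748.

[6] C.L. Canonne, Y. Sun, Optimal closeness testing of discrete distributions made (complex) simple, arXiv preprint, 2022.

[7] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant, Optimal algorithms for testing closeness of discrete distributions, in: Proc. ACM–SIAM Symposium on Discrete Algorithms, 2014, pp. 1193–1203.

[8] L. Comminges, A.S. Dalalyan, Tight conditions for consistency of variable selection in the context of high dimensionality, Ann. Statist. 40 (2012) 2667–2696.

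[9] R.D. Cook, Testing predictor contributions in sufficient dimension reduction, Ann. Statist. 32 (2004) 1062–1092.

[10] I. Diakonikolas, T. Gouleakis, D.M. Kane, J. Peebles, E. Price, Optimal testing of discrete distributions with high probability, in: Proc. ACM Symposium on Theory of Computing, 2021, pp. 542–555.

[11] I. Diakonikolas, D.M. Kane, A new approach for testing properties of discrete distributions, in: Proc. IEEE Symposium on Foundations of Computer Science, 2016, pp. 685–694.

[12] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[13] J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions, IEEE Trans. Inform. Theory 61 (2015) 2835–2885.

[14] I. Kim, M. Neykov, S. Balakrishnan, L. Wasserman, Local permutation tests for conditional independence, Ann. Statist. 50 (2022) 3388–3414.

[15] L. Li, R.D. Cook, C.J. Nachtsheim, Model-free variable selection, J. R. Stat. Soc. Ser. B 67 (2005) 285–299.

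[16] H. Park, Z. Ye, S. Chen, A fast screening approach for high-dimensional outcomes and high-dimensional predictors, arXiv:2606.03018, 2026.

[17] R. Sen, A.T. Suresh, K. Shanmugam, A.G. Dimakis, S. Shakkottai, Model-powered conditional independence test, in: Advances in Neural Information Processing Systems 30, 2017.

[18] J. Seyfried, S. Sen, M. Tomamichel, Testing (conditional) mutual information, in: Proc. Conference on Learning Theory, 2025.

[19] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

[20] E. Torgersen, Comparison of Statistical Experiments, Cambridge University Press, Cambridge, 1991.

[21] G. Valiant, P. Valiant, Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, in: Proc. ACM Symposium on Theory of Computing, 2011, pp. 685–694.

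[22] Z. Yu, Y. Dong, L.X. Zhu, Trace pursuit: A general framework for model-free variable selection, J. Amer. Statist. Assoc. 111 (2016) 813–821.
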